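# Budget Online Multiple Kernel Learning with a Nearly Optimal Number of Support Vectors

Claude

*Autonomous unpublished manuscript*

## Abstract

Online multiple kernel learning avoids choosing a kernel in advance, but each candidate kernel accumulates its own support vectors. For $m$ kernels, $T$ rounds and $B$ support vectors in total, the known worst-case regret is of order $T\sqrt{m/B}$, which is what an equal split of the budget gives. We show that this rate can be improved by a polynomial factor. Our algorithm never exceeds the budget and has regret $\tilde O(\sqrt T+T/\sqrt B+mT/B)$ with high probability. It works for arbitrary normalized kernels and convex Lipschitz losses, including the hinge loss, and it competes with the best convex combination of the kernels. For learners that access the kernels only through their support vectors, we prove a lower bound of the same order up to logarithmic factors, even against the best single kernel. Thus average regret $\epsilon$ takes $\tilde\Theta(1/\epsilon^2+m/\epsilon)$ support vectors, where earlier guarantees required $m/\epsilon^2$.

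## 1 Introduction

Online multiple kernel learning builds a predictor from a pool of $m$ kernels while the data arrive. It has been applied to classification (Hoi et al., 2013) and structured prediction (Martins et al., 2010), among other tasks. Its cost is governed by the total number of support vectors (SVs) over all kernels, since each of them requires one kernel evaluation per prediction.

For a single kernel, many algorithms keep this number within a budget. They include the Forgetron (Dekel et al., 2005), the randomized budget Perceptron (Cavallanti et al., 2007), bounded online gradient descent (Zhao et al., 2012) and Ahpatron (Liao et al., 2024). With $B\le T$ SVs and comparators of constant norm, the optimal regret has order $T/\sqrt B$ (see Li and Liao, 2022).

Lu, Hoi, Sahoo and Zhao (2015) studied the problem with several kernels. Their main theorem bounds the expected hinge loss of a sparse passive-aggressive algorithm by a multiple, larger than one, of the loss of the best single-kernel predictor, plus an additive term. When the sampling rate is set to guarantee $B$ SVs in total in expectation, this term has order $T\sqrt{m/B}$.

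Later work removed the multiplicative factor but kept this worst-case dependence on the number of SVs.

- Li and Liao (2022) let the kernels share a buffer of $n$ examples and obtain regret $O(\sqrt{T\ln m}+T/\sqrt n)$. This is optimal in the number of distinct examples stored. Each example is an SV of every kernel, however, so $B=mn$.
- Li and Liao (2024) prove data-dependent bounds. Their hinge-loss bound has order $T\sqrt{m/B}$ in the worst case.
- Random feature methods (Shen et al., 2019; Li and Liao, 2023) avoid SVs, but need an explicit integral representation of each kernel.

The rate $T\sqrt{m/B}$ arises because every kernel is given the $1/\epsilon^2$ SVs needed to learn with it to accuracy $\epsilon$. Most kernels do not need that many. We show that $\tilde O(1/\epsilon)$ SVs suffice to *detect* whether a kernel could improve the current predictions. We also show that $\tilde O(1/\epsilon^2+m)$ further SVs, for the whole pool, suffice to act on all such detections.

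The resulting algorithm has regret
$$\tilde O\Big(\sqrt T+\frac{T}{\sqrt B}+\frac{mT}{B}\Big),$$
where $\tilde O$ hides logarithms of $B$, $m$ and the inverse failure probability. For $m\le B\le T$ this improves the known rate by a factor of $\min\{\sqrt m,\sqrt{B/m}\}$, up to logarithms. Compared with the theorem of Lu et al. (2015), the comparator's loss has coefficient one, the budget holds with certainty, and the comparator may use any convex combination of the kernels. A lower bound shows that all three terms are necessary.

Section 2 gives the setting and the algorithm. Section 3 states the upper and lower bounds, and Section 4 concludes. All proofs are in the supplementary material.

## 2 Budget Online Multiple Kernel Learning with Monitors and Probes

We first specify the learning problem and then build the algorithm from two components.

### 2.1 Problem Setting and Preliminaries

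Let $\kappa_1,\dots,\kappa_m$ be positive semidefinite kernels with $\kappa_i(x,x)=1$ and reproducing kernel Hilbert spaces $\mathcal H_i$. The sequence $(x_1,y_1),\dots,(x_T,y_T)$ is arbitrary but fixed in advance, and $T$ is known. Write $\phi^i_t=\kappa_i(x_t,\cdot)$ and $\ell_t(f)=\ell(f(x_t),y_t)$. The loss $\ell$ is convex and 1-Lipschitz in its first argument. The main example is the hinge loss $[1-yf(x)]_+$.

As in Lu et al. (2015), SVs are counted over all kernels, so an SV is a pair $(i,s)$ of a kernel and a round. A **budget-$B$ learner** keeps a set $S$ of such pairs, initially empty. In round $t$ it does the following.

1. It chooses a predictor $f_t=\sum_{(i,s)\in S}\alpha_{i,s}\phi^i_s$, with any real coefficients.
2. It observes $y_t$ and the values $\kappa_i(x_s,x_t)$ for $(i,s)\in S$, and suffers loss $\ell_t(f_t)$.
3. It may add pairs of the form $(i,t)$ to $S$.

At most $B$ pairs may be added during the whole run. The learner may randomize, and it has no other access to the instances or the kernels.

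For $U>0$ define
$$\mathcal F_U=\Big\{\sum_{i=1}^m f^i:\ f^i\in\mathcal H_i,\ \sum_{i=1}^m\|f^i\|_{\mathcal H_i}\le U\Big\},\qquad 
\mathrm{Reg}(U)=\sum_{t=1}^T\ell_t(f_t)-\inf_{f\in\mathcal F_U}\sum_{t=1}^T\ell_t(f).$$
The class $\mathcal F_U$ contains the radius-$U$ ball of every convex combination $\sum_i\theta_i\kappa_i$, and in particular of every single kernel. Indeed, a function in that ball can be written as $\sum_if^i$ with $\sum_i\|f^i\|^2/\theta_i\le U^2$, and Cauchy–Schwarz gives $\sum_i\|f^i\|\le U$.

Let $c_t\in[-1,1]$ be the negative of a subgradient of $\ell(\cdot,y_t)$ at $f_t(x_t)$, chosen by a fixed rule. For a set $I$ of rounds put $G^i(I)=\sum_{t\in I}c_t\phi^i_t$. By convexity, every $f=\sum_if^i$ satisfies
$$\sum_{t\in I}\big(\ell_t(f_t)-\ell_t(f)\big)\le\Big(\sum_i\|f^i\|\Big)\max_i\|G^i(I)\|-\sum_{t\in I}c_tf_t(x_t).\tag{1}$$
We call the last sum the *gain* on $I$. The aim is to earn a large gain whenever the norms $\|G^i(I)\|$ grow large.

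### 2.2 The Monitor-and-Probe Algorithm

**Parameters.** Given $\delta\in(0,1]$, let
$$L=\Big\lceil\ln\frac{4B^3}{\delta}\Big\rceil,\qquad N_*=\min\Big\{\frac{B}{20L^3},\ \frac{B^2}{1600\,m^2L^3},\ \frac TL\Big\}.$$
If $N_*<2$, the algorithm always predicts $0$. Otherwise let $N=2^h$ be the largest power of two not exceeding $N_*$, and set
$$H=h+1,\qquad D=\frac{18HT}{\sqrt N},\qquad w_0=\Big\lceil\frac{L^2N}{m}\Big\rceil,\qquad M=mw_0,$$
$$R=3UD\log_2(4m),\qquad Q=\frac{MHT^2}{N},\qquad \eta=\frac RQ.$$
These choices imply
$$2\le H\le L,\qquad HN\le T,\qquad L^2N\le M\le L^2N+m\le B,\qquad e^L\ge 2hN^2.\tag{2}$$

**Time scales.** Divide the rounds into $N$ consecutive nonempty blocks, each of length at most $2T/N$. Take the blocks as the leaves of a complete binary tree, and identify each node $J$ with the interval of rounds below it. Every round lies in exactly $H$ nodes. Let $a(s,t)$ be the number of nodes containing both $s$ and $t$, and define
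$$V^i(I)=\sum_J\|G^i(I\cap J)\|^2=\sum_{s,t\in I}a(s,t)\,c_sc_t\,\kappa_i(x_s,x_t).$$
The term of the root shows that $V^i(I)\ge\|G^i(I)\|^2$. Dyadic intervals are a standard tool in adaptive online learning (Daniely et al., 2015). Here they let us estimate $V^i$ with a variance controlled by $V^i$ itself.

**Dictionaries.** Fix a kernel, drop its index, and fix a starting round $t_0$. A *dictionary of rate $p$* stores round $t\ge t_0$ as an SV if $Z_t=1$, where the $Z_t$ are independent Bernoulli($p$) variables. Let $P_t$ be the orthogonal projection onto $\mathrm{span}\{\phi_s:t_0\le s<t,\ Z_s=1\}$, and let $r_t=\phi_t-P_t\phi_t$ be the residual. As in the Projectron (Orabona et al., 2009), the expansion of $P_t\phi_t$ can be computed from the observed kernel values.

**Monitors.** A monitor started at $t_0$ keeps $8L$ independent dictionaries of rate $p=\sqrt{HN}/(2T)$. Each dictionary forms $\hat\phi_s=P_s\phi_s+(Z_s/p)\,r_s$, which lies in the span of its SVs after round $s$, and computes
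$$\hat V_t=H\sum_{s=t_0}^tc_s^2+2\sum_{t_0\le s<q\le t}a(s,q)\,c_sc_q\,\langle\hat\phi_s,\phi_q\rangle .$$
At the end of each block the monitor *reports* a median of its $8L$ values of $\hat V_t$. It *fires* if the report is at least $2D^2$. Treating a low-rank part exactly and sampling only the remainder is the variance reduction behind Hutch++ (Meyer et al., 2021).

**Probes.** A probe started at $t_0$ draws a depth $j\in\{1,\dots,h\}$ with probability $2^{-j}$. With the remaining probability it is idle and outputs zero. Its *size* $z$ is $2^j$, or $0$ if it is idle. Thus $z\le N$ and $\mathbb Ez=h$.

Put $p_0=0$ and $p_k=2^k/T$ for $1\le k\le h$. The probe draws independent uniform variables $\omega_t\in(0,1)$. The rule "store round $t$ if $\omega_t\le p_k$" defines nested dictionaries, with projections $P^k_t$ and residuals $r^k_t$. The probe keeps only dictionaries $j$ and $j-1$, so it stores each round with probability $z/T$. Its feature and its output in round $t$ are
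$$\psi_t=2^{j/2}(P^j_t-P^{j-1}_t)\phi_t,\qquad 
g_t=2^{j/2}(P^j_t-P^{j-1}_t)\sum_{s=t_0}^{t-1}a(s,t)\,c_s\psi_s .$$
The function $g_t$ lies in the span of the probe's SVs and is known before $x_t$ arrives. Drawing one term of a telescoping sum at random is an idea from multilevel Monte Carlo (Rhee and Glynn, 2015).

**Combining the components.** The predictor is a scaled sum of the probes' outputs. The monitors only decide where new probes go: a kernel's number of probes is doubled when its monitor fires. This rule is in the spirit of the reweighting method of Clarkson (1995). Allocating effort to kernels according to their weights also appears in Hoi et al. (2013) and Lu et al. (2015).

> **Algorithm 1: Monitor-and-Probe**
>
> **Starting an epoch:** retire all monitors and probes. For each kernel $i$, set $w_i=w_0$ and start one monitor and $w_0$ probes.
>
> Start an epoch. For $t=1,\dots,T$:
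>
> 1. Predict with $f_t=\eta\sum g_t$, where the sum is over the live probes.
> 2. Receive $y_t$, compute $c_t$, and update the live monitors and probes.
> 3. If $t<T$ ends a block, let $F$ be the set of kernels whose monitors fire.
>    - If $\sum_iw_i+\sum_{i\in F}w_i>2M$, start a new epoch.
>    - Otherwise, for each $i\in F$, start $w_i$ additional probes, double $w_i$, and replace the monitor by a new one.
>
> Components started in step 3 begin in round $t+1$ and use fresh randomness.
>
> **Cap:** if a storing operation would be the $(B+1)$-st of the run, skip it, store nothing further, and predict $0$ from then on.

The SVs of retired components still count against the budget, so this is a budget-$B$ learner. Each round uses at most $B$ kernel evaluations. The projections take $O(B^2)$ arithmetic operations per round and $O(B^2)$ stored numbers.

## 3 Theoretical Analysis

We begin with three lemmas on a single kernel and then combine them into the regret bound. The first says that the residuals of a dictionary are small in every direction. It is a sequential relative of the spectral bounds for Nyström approximation (see Musco and Musco, 2017).

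**Lemma 1.** *A dictionary of rate $p\in(0,1]$ has the following properties.*

*(a) For every fixed vector $v$, $\ \mathbb E\sum_t\langle r_t,v\rangle^2\le\|v\|^2/p$.*

*(b) With probability at least $1-pTe^{-L}$, all vectors $v$ satisfy $\sum_t\langle r_t,v\rangle^2\le 3L\|v\|^2/p$.*

**Lemma 2.** *Fix $c\in[-1,1]^T$, a starting round $t_0$ and a block end $t\ge t_0$, and let $V=V([t_0,t])$. With probability at least $1-e^{-L}$, the report at time $t$ of a monitor started at $t_0$ differs from $V$ by at most $(V+D^2)/2$.*

**Remark 1.** Write $D=\epsilon T$. A monitor stores $\tilde O(1/\epsilon)$ SVs in expectation over the whole horizon, yet it tests $\sqrt V$ at scale $\epsilon T$. This is the source of the term $mT/B$.

For a probe, set $\psi_t=0$ if $t<t_0$ or if the probe is idle. Define its $T\times T$ matrix by
$$A_{st}=a(s,t)\langle\psi_s,\psi_t\rangle,$$
as if the probe were never retired. This matrix is positive semidefinite and does not depend on $c$. Moreover,
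$$g_t(x_t)=\sum_{s<t}A_{st}c_s,\qquad |A_{st}|\le Hz,\qquad \operatorname{tr}A\le HTz.\tag{3}$$
The two bounds hold because $P^j_t-P^{j-1}_t$ is an orthogonal projection.

**Lemma 3.** *Let $\Lambda=18LHT$ and $\tilde A=A\,\mathbf 1\{\|A\|_{\rm op}\le\Lambda\}$. For every $c\in[-1,1]^T$,*
$$c^\top\mathbb E[\tilde A]\,c\ \ge\ \frac{V([t_0,T])}{H}-\frac{2HT^2}{N}.$$

**Remark 2.** A probe acts as a random feature for a kernel available only through evaluations. It stores at most $h$ SVs in expectation, its matrix has norm $\tilde O(T)$ with high probability, and its mean controls $V$. A sum of probes can therefore be analyzed by a matrix concentration inequality, which holds for all $c$ at once. This is needed because the actual sequence $c$ depends on the probes.

We can now state the main result.

**Theorem 1.** *There is an absolute constant $C$ with the following property. For all $m,B,T\ge1$, $U>0$ and $\delta\in(0,1]$, Algorithm 1 stores at most $B$ support vectors, and with probability at least $1-\delta$,*
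$$\mathrm{Reg}(U)\ \le\ C\,U\,L^{5/2}\log_2(4m)\Big(\sqrt T+\frac T{\sqrt B}+\frac{mT}{B}\Big),\qquad L=\Big\lceil\ln\frac{4B^3}\delta\Big\rceil .$$
*For $\delta=B^{-2}$, the same bound holds for $\mathbb E[\mathrm{Reg}(U)]$.*

**Remark 3.** Up to logarithms, as many as $\sqrt B$ kernels can be combined at the regret of one kernel. For example, if $B=m^2\le T$, the regret is $\tilde O(UT/m)$, compared with the earlier $UT/\sqrt m$. Regret $\tilde O(U\sqrt T)$ is reached with $T+m\sqrt T$ SVs, compared with the earlier $mT$.

**Remark 4.** For the hinge loss the comparator's norm need not be known. Run the algorithm with $U$ chosen so that $R=T$. With probability at least $1-\delta$, the bound of Theorem 1 then holds for all radii simultaneously, with an extra additive term $B$ (Appendix D). This term is at most $T/\sqrt B$ when $B\le T^{2/3}$.

Next we show that the rate cannot be improved beyond logarithmic factors.

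**Theorem 2.** *Let $\ell$ be the hinge loss. For all $m,B,T\ge1$ and every budget-$B$ learner, there are $m$ normalized kernels and a sequence of examples such that*
$$\mathbb E\sum_{t=1}^T\ell_t(f_t)-\min_i\ \min_{\|f\|_{\mathcal H_i}\le2}\ \sum_{t=1}^T\ell_t(f)\ \ge\ \frac1{60}\max\Big\{\sqrt T,\ \frac T{\sqrt B},\ T\min\Big(1,\frac mB\Big)\Big\}.$$

**Remark 5.** The zero predictor has regret at most $UT$. So for the hinge loss and any constant $U\ge2$, the minimax regret is
$$\tilde\Theta\big(\min\{T,\ \sqrt T+T/\sqrt B+mT/B\}\big),$$
both against the best single kernel and against the best combination. Lower bounds of order $\max\{\sqrt T,T/\sqrt B\}$ are known (Li and Liao, 2022), and we include a proof for our setting. The term $mT/B$ is the new part. Its proof hides a block in a kernel matrix, as do the query lower bounds of Cesa-Bianchi et al. (2015). It uses two features of the model: kernels are seen only through SVs, and deleting an SV does not refund the budget.

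## 4 Conclusions

We determined, up to logarithmic factors, the worst-case regret of online multiple kernel learning under a budget on the total number of support vectors. At accuracy $\epsilon$, each kernel costs about $1/\epsilon$ support vectors, and the cost $1/\epsilon^2$ of learning is paid only once. The result is theoretical: we have not optimized the constants or logarithms, and we report no experiments. It remains open whether the logarithms can be removed, and whether $T$ can be replaced by a data-dependent quantity as in Li and Liao (2024).

## Supplementary Material

### Appendix A: Proof of Lemma 1

We use the following consequence of Lieb's concavity theorem (Tropp, 2012). For a fixed symmetric matrix $Y$ and a bounded random symmetric matrix $X$,
$$\mathbb E\operatorname{tr}\exp(Y+X)\le\operatorname{tr}\exp(Y+\log\mathbb Ee^X).\tag{4}$$
It yields a matrix Chernoff bound for adapted sequences. The argument is standard, and the device that removes the dimension is from Hsu et al. (2012).

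**Lemma 4.** *Let $X_1,\dots,X_n$ be an adapted sequence of symmetric matrices with $0\preceq X_k\preceq\mathrm{Id}$ and $\mathbb E\sum_k\operatorname{tr}X_k\le\tau$. Let $L\ge2$. With probability at least $1-\tau e^{-L}$,*
$$\tfrac12\sum_k\mathbb E_{k-1}X_k\preceq\sum_kX_k+L\,\mathrm{Id}.$$

*Proof.* Let $Y_k=\sum_{l\le k}(\frac12\mathbb E_{l-1}X_l-X_l)$. Since $\log y\le y-1$ for $y>0$ and $e^{-x}\le1-x/2$ on $[0,1]$,
$$\log\mathbb E_{k-1}e^{-X_k}\preceq\mathbb E_{k-1}e^{-X_k}-\mathrm{Id}\preceq-\tfrac12\mathbb E_{k-1}X_k.$$
By (4) and the monotonicity of the trace exponential, $\mathbb E_{k-1}\operatorname{tr}e^{Y_k}\le\operatorname{tr}e^{Y_{k-1}}$. Hence $\mathbb E\operatorname{tr}e^{Y_n}\le\operatorname{tr}\mathrm{Id}$, and
$$\mathbb E\operatorname{tr}(e^{Y_n}-\mathrm{Id}-Y_n)\le-\mathbb E\operatorname{tr}Y_n\le\tau/2.$$
The function $e^y-1-y$ is nonnegative, and it is at least $e^L/2$ for $y\ge L\ge2$. Markov's inequality gives $\Pr(\lambda_{\max}(Y_n)>L)\le\tau e^{-L}$. ∎

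*Proof of Lemma 1.* We may work in the finite-dimensional span of $\phi_1,\dots,\phi_T$. The residuals $r_t$ with $Z_t=1$ are the Gram–Schmidt vectors of the stored sequence. They are pairwise orthogonal and have norm at most one, so
$$\sum_tZ_t\,r_tr_t^\top\preceq\mathrm{Id}.\tag{5}$$
Since $r_t$ is determined by the earlier coins, $\mathbb E_{t-1}[Z_tr_tr_t^\top]=p\,r_tr_t^\top$. Taking expectations in (5) proves (a).

For (b), apply Lemma 4 with $X_t=Z_tr_tr_t^\top$ and $\tau=pT$. Together with (5), it gives $\frac p2\sum_tr_tr_t^\top\preceq(1+L)\,\mathrm{Id}$. Finally, $2(1+L)\le3L$. ∎

### Appendix B: Proof of Lemma 2

Let $I=[t_0,t]$ and consider one of the dictionaries. Since $\hat\phi_s-\phi_s=(Z_s/p-1)r_s$,
$$\hat V_t-V=2\sum_{s\in I}\Big(\frac{Z_s}p-1\Big)c_s\langle r_s,v_s\rangle,\qquad v_s=\sum_{q=s+1}^ta(s,q)\,c_q\phi_q .$$
The vectors $v_s$ are deterministic, so the summands are martingale differences. Therefore
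$$\mathbb E(\hat V_t-V)^2\le\frac4p\,\mathbb E\sum_{s\in I}\langle r_s,v_s\rangle^2.$$

The rounds after $s$ split into at most $H$ pieces: the rest of the block of $s$, and the right siblings of the nodes that contain $s$. On each piece, $a(s,\cdot)$ is constant and at most $H$. Apply Cauchy–Schwarz across the pieces, and once more inside the first piece. After adding nonnegative terms, we obtain
$$\langle r_s,v_s\rangle^2\le H^3\Big[\frac{2T}N\sum_{q\in I}\langle r_s,\phi_q\rangle^2+\sum_J\langle r_s,G(I\cap J)\rangle^2\Big].$$
The vectors $\phi_q$ and $G(I\cap J)$ are deterministic and do not depend on $s$. Sum over $s$ and apply Lemma 1(a) to each of them:
$$\mathbb E(\hat V_t-V)^2\le\frac{4H^3}{p^2}\Big(\frac{2T^2}N+V\Big)\le\frac{4H^3}{p^2D^2}(V+D^2)^2=\frac4{81}(V+D^2)^2.$$
Here we used $2T^2/N\le D^2$ and $pD=9H^{3/2}$.

By Chebyshev's inequality, each estimate errs by more than $(V+D^2)/2$ with probability at most $16/81<1/4$. The median can do so only if at least half of the $8L$ independent estimates do. By Hoeffding's inequality, this has probability at most $\exp(-2\cdot8L/16)=e^{-L}$. ∎

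### Appendix C: Proof of Lemma 3

We first bound the mean of $A$. Let $I=[t_0,T]$. For each node $J$ put
$$\Delta_{J,k}=\sum_{t\in I\cap J}c_t\,(r^{k-1}_t-r^k_t)\quad(1\le k\le h),\qquad \Gamma_J=\sum_{t\in I\cap J}c_t\,r^h_t.$$
We have $c^\top Ac=\sum_J\|\sum_{t\in J}c_t\psi_t\|^2$, and at depth $j$ we have $\psi_t=2^{j/2}(r^{j-1}_t-r^j_t)$ for $t\in I$. Depth $j$ has probability $2^{-j}$, so
$$\mathbb E[c^\top Ac]=\sum_J\sum_{k=1}^h\mathbb E\|\Delta_{J,k}\|^2.$$

For any fixed unit vector $v$, Cauchy–Schwarz and Lemma 1(a) give
$$\langle\mathbb E\Gamma_J,v\rangle^2\le|J|\,\mathbb E\sum_t\langle r^h_t,v\rangle^2\le|J|/p_h.$$
Hence $\|\mathbb E\Gamma_J\|^2\le|J|\,T/N$.

Since $r^0_t=\phi_t$, we have $G(I\cap J)=\sum_k\Delta_{J,k}+\Gamma_J$. The left side is deterministic, so it also equals the sum of the expectations of these $H$ terms. By Cauchy–Schwarz and Jensen's inequality,
$$\|G(I\cap J)\|^2\le H\Big(\sum_{k=1}^h\mathbb E\|\Delta_{J,k}\|^2+\frac{|J|\,T}N\Big).$$
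Summing over $J$ and using $\sum_J|J|=HT$ yields
$$\mathbb E[c^\top Ac]\ge\frac{V(I)}H-\frac{HT^2}N.\tag{6}$$

It remains to bound the effect of truncation. Condition on depth $j$. By Lemma 1(b), except with probability $2^{j+1}e^{-L}$, we have $\sum_t\langle r^k_t,v\rangle^2\le3LT/2^k$ for all unit vectors $v$ and both $k\in\{j-1,j\}$. For $k=0$ this bound holds trivially. On this event,
$$\sum_t\langle\psi_t,v\rangle^2\le2^{j+1}\Big(\frac{3LT}{2^{j-1}}+\frac{3LT}{2^j}\Big)=18LT .$$
It follows that $b^\top Ab\le18LT\sum_J\sum_{t\in J}b_t^2=\Lambda\|b\|^2$ for every $b\in\mathbb R^T$.

Averaging over $j$ and using (2) gives $\Pr(\|A\|_{\rm op}>\Lambda)\le2he^{-L}\le N^{-2}$. By (3), $c^\top Ac\le HNT^2$ always. Truncation therefore lowers the left side of (6) by at most $HT^2/N$. ∎

### Appendix D: Proof of Theorem 1

Assume first that $N_*\ge2$. We analyze the run without the cap. We show that, with probability at least $1-\delta$, it makes at most $B$ storing operations and has regret at most $3.5R$. On that event it coincides with the capped run.

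**Step 1: four events.** There are at most $N$ epochs, and each starts at most $2M$ probes. Draw all the randomness in advance, independently, as follows. Each pair of a kernel and a starting block gets one monitor seed. Each epoch number gets $2M$ probe seeds, which are used in the order in which its probes start, with ties broken by a fixed rule. A probe seed consists of a depth (or the idle state) and the variables $\omega_1,\dots,\omega_T$.

*(E1) Every report of every monitor has the accuracy stated in Lemma 2, for the actual sequence $c$.*

Fix one monitor seed and condition on all the other seeds. Consider the modified run in which this monitor is never allowed to fire. A monitor affects the run only by firing, so the sequence $c$ of the modified run does not depend on its seed. Lemma 2 applies to that sequence. The actual run has the same values $c_t$ up to and including this monitor's last report. There are $mN$ seeds, each with at most $N$ reports, so (E1) fails with probability at most $mN^2e^{-L}$.

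*(E2) In every epoch, the matrices $A_1,A_2,\dots$ of its probes satisfy*
$$\sum_kA_k\succeq\frac12\sum_k\mathbb E_{k-1}\tilde A_k-L\Lambda\,\mathrm{Id}.$$

Here $A_k=0$ if the $k$-th probe is never started. The expectation $\mathbb E_{k-1}$ conditions on all monitor seeds, the probe seeds of earlier epochs, and the first $k-1$ probe seeds of this epoch. These determine whether the $k$-th probe starts and, if so, its kernel and starting round. Thus, for a probe that starts, $\mathbb E_{k-1}\tilde A_k$ is exactly the mean matrix in Lemma 3.

Apply Lemma 4 to $X_k=\tilde A_k/\Lambda$, and use $A_k\succeq\tilde A_k$. By (3), $\mathbb E\sum_k\operatorname{tr}X_k\le2M\cdot HTh/\Lambda\le M$. Hence (E2) fails with probability at most $NMe^{-L}$.

*(E3) In every epoch, the sizes of the probes sum to at most $5Mh$.*

Since $z/N\in[0,1]$, we have $\mathbb Ee^{z/N}\le e^{2h/N}$. The sizes of all $2M$ seeds of an epoch therefore sum to more than $4Mh+LN$ with probability at most $e^{-L}$. As $LN\le M\le Mh$, (E3) fails with probability at most $Ne^{-L}$.

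*(E4) Let $n_t$ be the number of storing operations in round $t$, and let $\rho_t$ be the sum of their probabilities. Then $\sum_tn_t\le2\sum_t\rho_t+L$.*

For this event, reveal the coins round by round, and reveal each depth when its probe starts. Given the past, $n_t$ is a sum of independent Bernoulli variables with total mean $\rho_t$. So $\exp\sum_{s\le t}(n_s-2\rho_s)$ is a supermartingale, and (E4) fails with probability at most $e^{-L}$.

By (2), $m,N,M\le B$. The total failure probability is therefore at most $4B^3e^{-L}\le\delta$. From now on we assume (E1)–(E4).

**Step 2: the budget.** There are $m$ live monitors in each round, so (E3) gives $T\rho_t\le5Mh+4mL\sqrt{HN}$. By (E4), (2) and the definition of $N_*$,
$$\sum_tn_t\le10Mh+8mL\sqrt{HN}+L\le10L^3N+19mL^{3/2}\sqrt N\le\frac B2+\frac{19B}{40}<B.$$

**Step 3: gradient sums within an epoch.** By (E1), a monitor that fires has $V\ge D^2$ on its lifetime so far. A monitor that reports without firing has $V<5D^2$.

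Fix an epoch $W$ and a kernel $i$. The lifetimes of this kernel's monitors divide $W$ into consecutive *segments* $I_0,\dots,I_K$. During $I_k$ we have $w_i=2^kw_0$. Since $w_i\le2M=2mw_0$, the number of segments is $K+1\le\log_2(4m)$.

In each segment, the monitor does not fire before the last block. That block has at most $2T/N$ rounds, so $\|G^i(I_k)\|\le\sqrt5D+2T/N\le3D$. Summing over the segments gives
$$\max_i\|G^i(W)\|\le3D\log_2(4m)=R/U.\tag{7}$$

**Step 4: the gain of an epoch.** Let $c$ now denote the actual sequence on $W$, extended by zero outside $W$. Let $A_W$ be the sum of the matrices of the probes of $W$. By (3),
$$\sum_{t\in W}c_tf_t(x_t)=\eta\sum_{s<t}(A_W)_{st}\,c_sc_t\ge\frac\eta2\big(c^\top A_Wc-\operatorname{tr}A_W\big).\tag{8}$$
By (3), (E3) and (2),
$$\operatorname{tr}A_W\le5MhHT=5Q\cdot\frac{hN}T\le5Q.\tag{9}$$
Since $A_W\succeq0$ and $\eta Q=R$, every epoch has gain at least $-2.5R$.

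Now suppose that $W$ is not the last epoch. We show that its gain is at least $R$.

Fix a kernel $i$. Let $S_k=I_k\cup\dots\cup I_K$ and $S_{K+1}=\emptyset$. The definition of $V^i$ as a sum of squared norms gives $V^i(I_k)\le2V^i(S_k)+2V^i(S_{k+1})$. At least $2^{k-1}w_0$ probes of kernel $i$ start at the beginning of $I_k$, and their lifetime is $S_k$. Therefore
$$\sum_{k=0}^K2^kw_0\,V^i(I_k)\le3\sum_{k=0}^K2^kw_0\,V^i(S_k)\le6\sum_{\text{probes of kernel }i}V^i(\text{lifetime of the probe}).\tag{10}$$

Give segment $I_k$ the weight $2^kw_0$, and consider the segments, over all kernels, that end with a firing. Each firing before the end of $W$ raises $\sum_iw_i$ by the weight of its segment, starting from the value $M$. The firings at the end of $W$ would raise it above $2M$. These segments thus have total weight more than $M$, and each has $V^i\ge D^2$. Summing (10) over $i$ gives
$$\sum_{\text{probes of }W}V(\text{lifetime of the probe})\ge\frac{MD^2}6,$$
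where each term uses the probe's own kernel.

The inequalities in (E2) and Lemma 3 hold for all vectors in $[-1,1]^T$, so we may apply them to the random vector $c$. Because $c$ vanishes after $W$, the quantity $V([t_0,T])$ in Lemma 3 equals $V$ of the probe's lifetime. There are at most $2M$ probes, and $\|c\|^2\le T$. Hence
$$c^\top A_Wc\ge\frac12\Big(\frac{MD^2}{6H}-2M\cdot\frac{2HT^2}N\Big)-18L^2HT^2\ge27Q-2Q-18Q=7Q,$$
where we used $L^2\le M/N$. By (8) and (9), the gain of $W$ is at least $\frac\eta2(7Q-5Q)=R$.

**Step 5: conclusion.** Fix $f\in\mathcal F_U$ and apply (1) to each epoch. By (7) and Step 4, every epoch except the last contributes at most $R-R=0$. The last contributes at most $R+2.5R$. Since $N\ge N_*/2$ and $H\le L$,
$$\mathrm{Reg}(U)\le3.5R\le189\,UL\log_2(4m)\,T\sqrt{2/N_*}.$$
If $N_*<2$, the zero predictor has regret at most $UT$, which is also below the right side. The high-probability bound follows from
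$$\frac1{\sqrt{N_*}}\le40L^{3/2}\Big(\frac1{\sqrt B}+\frac mB+\frac1{\sqrt T}\Big).$$

For the bound in expectation, only the case $N_*\ge2$ needs an argument. By (3), $|f_t(x_t)|\le\eta\cdot2M\cdot HNT=2RN^2/T$ always, so $\mathrm{Reg}(U)\le UT+2RN^2$ always. With $\delta=B^{-2}$, the failure event adds at most $UT/B^2+2R\le3R$ to the expectation. ∎

*Proof of Remark 4.* The case $N_*<2$ is covered by the zero predictor as above. Otherwise assume (E1)–(E4), and let $0\le U'\le U$. Repeating Step 5 with the sharper form of (9) gives
$$\mathrm{Reg}(U')\le3U'D\log_2(4m)+2.5R\,hN/T.$$
For $R=T$, the last term is $2.5hN\le B$. The zero predictor has total hinge loss $T$, so the case $U'=0$ shows that the learner's total loss is at most $T+B$. For $U'>U$, nonnegativity of the loss then gives $\mathrm{Reg}(U')\le T+B\le3U'D\log_2(4m)+B$. ∎

### Appendix E: Proof of Theorem 2

We give two random instances, each drawn independently of the learner's coins. A lower bound on the average regret implies the same bound for some fixed instance.

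**The term $T\min(1,m/B)$.** Let $\epsilon=\frac14\min(1,m/B)$ and $x_t=t$. Draw an index $i^*$ uniformly from $\{1,\dots,m\}$, and draw independent uniform labels $y_t\in\{-1,+1\}$. *Mark* each round with $y_t=+1$ independently with probability $2\epsilon$.

For $i\ne i^*$, let $\kappa_i(s,t)=\mathbf 1\{s=t\}$. Let $\kappa_{i^*}(s,t)=1$ if $s=t$ or if both rounds are marked, and $0$ otherwise. These kernels are positive semidefinite and normalized. The indicator $f^*$ of the marked rounds has norm at most $1$ in $\mathcal H_{i^*}$.

Say that a *hit* occurs when the learner stores a pair $(i^*,s)$ with $s$ marked. Until the first hit, every kernel value it observes is zero. Up to that point it therefore behaves as in the run with the same labels and coins in which all kernels are identity kernels. That run stores at most $B$ pairs. Given the labels and coins, each of these pairs would be a hit with probability at most $2\epsilon/m$. Hence
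$$\Pr(\text{a hit occurs})\le2\epsilon B/m\le1/2.$$

In an unmarked round, both the learner and $f^*$ predict $0$. In a marked round, $f^*$ has loss $0$, and the learner has loss $1$ unless a hit has already occurred. Round $t$ is marked with probability $\epsilon$, independently of the earlier rounds. The expected regret is thus at least $\epsilon T/2=\frac T8\min(1,m/B)$.

**The terms $\sqrt T$ and $T/\sqrt B$.** Let $b=\min(B,T)$ and $\gamma=1/(5\sqrt b)$. Take the domain $\{1,\dots,4b\}$, with signs $\sigma_j=+1$ on one half and $\sigma_j=-1$ on the other. Let $e_0,\dots,e_{4b}$ be orthonormal, and let all $m$ kernels have the feature map
$$\Phi(j)=\beta_je_0+\sqrt{1-\beta_j^2}\;e_j,\qquad\beta_j=\frac{1+\gamma\sigma_j}{\sqrt2}.$$
Note that $1-\beta_j^2\ge1/4$. The vector
$$v=\sqrt2\,e_0-\sum_j\frac{\gamma\sigma_j}{\sqrt{1-\beta_j^2}}\,e_j$$
satisfies $\langle v,\Phi(j)\rangle=1$ for all $j$, and $\|v\|^2\le2+16b\gamma^2<4$. So the constant function $1$ is an admissible comparator.

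Draw the $x_t$ independently and uniformly. Independently, let $y_t=+1$ with probability $2/3$ and $y_t=-1$ otherwise. A prediction $\xi$ has expected loss
$$\tfrac23[1-\xi]_++\tfrac13[1+\xi]_+\ \ge\ \tfrac23+\tfrac13|\xi-1|,$$
while the comparator has expected loss $2/3$.

The expansion of $f_t$ involves at most $b$ distinct points. At every other point $j$, we have $f_t(j)=\lambda(1+\gamma\sigma_j)$ for a single number $\lambda$. At least $b$ such points have each sign. The two errors $d_\pm=\lambda(1\pm\gamma)-1$ satisfy
$$(1-\gamma)d_+-(1+\gamma)d_-=2\gamma,$$
so $|d_+|+|d_-|\ge\gamma$. Since $(x_t,y_t)$ is independent of $f_t$, the expected regret in each round is at least $\frac13\cdot\frac14\cdot\gamma$. The total is at least
$$\frac{T}{60\sqrt b}=\frac1{60}\max\Big\{\sqrt T,\ \frac T{\sqrt B}\Big\}.$$

Choosing the instance with the larger bound proves the theorem. ∎
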